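# SECANT PREDICTORS AND THE COMPLEXITY OF WELL-CONDITIONED UNDERDETERMINED SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many evaluations of a function and its Jacobian are needed to bring a distant starting point into the region of fast convergence of the normal flow algorithm. The Jacobian is assumed to be Hölder continuous, bounded, and of full rank with bounded pseudo-inverse on the whole space, and the dimensions are unrestricted. Let $h$ be the Kantorovich quantity of the starting point, and let $\kappa$ be the product of the two bounds. Damping the normal flow steps gives a count of order $h$. We show that for each fixed $\kappa$ above an absolute constant, the optimal worst-case count over all deterministic methods is $h\exp(-\Theta(\sqrt{\log h}/\kappa))$ as $h\to\infty$. It is attained by a recursive predictor-corrector method with a secant predictor. The lower bound holds already for one equation in sufficiently many unknowns. If the system is square, or satisfies the hypothesis of the augmented Jacobian algorithm globally, then $O(h^{1-c/\kappa^2})$ evaluations suffice. Thus at a fixed, sufficiently large condition number, underdetermined systems are harder than square systems by a power of $h$.

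**Key words.** underdetermined systems, normal flow algorithm, augmented Jacobian algorithm, continuation methods, secant predictors, evaluation complexity, lower bounds

**AMS(MOS) subject classifications.** 65H10, 65H20, 65Y20

## 1. Introduction.

We first fix notation. Vector norms are Euclidean and matrix norms are the induced ones; both are written $|\cdot|$. The sum of the absolute values of the components of $\nu$ is $|\nu|_1$. Inequalities between vectors are componentwise, and $t_+=\max\{t,0\}$. There are $n$ equations and $\bar n=n+m$ unknowns, with $m\ge0$. The Jacobian of $F$ is $F'$, and its pseudo-inverse is $F'^+$. The letters $c$ and $C$ denote positive constants which may change from line to line and which depend at most on the exponent $p$ below.

We study the following problem.

PROBLEM 1.1. *Given $F:\mathbf R^{\bar n}\to\mathbf R^n$ and a starting point $x_0$, find a zero of $F$.*

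Our assumptions are those of Walker and Watson [11], imposed on the whole space. They include the bound on $F'$ that enters the constants of their convergence theorem.

HYPOTHESIS 1.2. *$F$ is differentiable, $F'$ has rank $n$ everywhere, and there are $\gamma,\mu,M>0$ and $p\in(0,1]$ such that for all $x,y$,*
$$|F'(y)-F'(x)|\le\gamma|y-x|^p,\qquad |F'(x)^+|\le\mu,\qquad |F'(x)|\le M.$$

The basic local method is the normal flow algorithm.

ALGORITHM 1.3. *Replace $x$ by $x-F'(x)^+F(x)$, and repeat.*

Two quantities are invariant under scaling of $x$ and $F$:
$$h(x)=\mu|F(x)|(\gamma\mu)^{1/p},\qquad \kappa=\mu M\ge1.\tag{1.1}$$
A step of Algorithm 1.3 replaces $h(x)$ by at most $h(x)^{1+p}/(1+p)$. From any point with $h(x)\le1$, the iterates therefore converge to a zero, and the residuals decrease with order $1+p$.

Walker and Watson analyze this local phase, with exact Jacobians and with secant updates. They leave aside progress from poor starting points. They also consider the augmented Jacobian algorithm, in which all steps lie in the null space of a fixed matrix $V$. The corresponding assumption is the following.

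HYPOTHESIS 1.4. *Hypothesis 1.2 holds, and $V\in\mathbf R^{m\times\bar n}$ is a given matrix such that $\begin{bmatrix}F'(x)\\V\end{bmatrix}$ has an inverse of norm at most $\mu$ for every $x$.*

For $m=0$ the two hypotheses coincide. The local theories in [11] are essentially the same under both. However, §4 of [11] observes that iterates which are not confined to a fixed manifold can be difficult to control along a homotopy path. We show that this lack of control has a cost which no method can avoid, and we determine that cost.

An *evaluation* returns $F(x)$ and $F'(x)$ at one point. A *method* knows the constants in the hypotheses, chooses its evaluation points adaptively, and may do unlimited arithmetic. This covers line search, trust region, continuation, and secant update methods. Let $N(h,\kappa)$ be the least number of evaluations within which a deterministic method can always produce a point with $h(x)\le1$. The worst case is taken over all dimensions and all problems satisfying Hypothesis 1.2 with $h(x_0)\le h$ and $\mu M\le\kappa$. Define $N_V(h,\kappa)$ in the same way under Hypothesis 1.4.

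For $p=1$, the damped Newton method of Polyak and Tremba [10] and the modified Gauss–Newton method of Nesterov [8] give $N=O(h)$. The chain function of Carmon, Duchi, Hinder, and Sidford [3] is the standard source of lower bounds of this order. The upper and lower bounds on its gradient differ by a factor of order $\sqrt h$, however, so it says nothing about fixed $\kappa$. Yudin and Gasnikov [12] have recently used chains to obtain lower bounds for Gauss–Newton methods on classes of nonlinear systems. Bounded gradients are exploited in [13] and [5], but there the goal is a point that is stationary in an averaged sense, and such a point need not have a small residual. We know of no earlier dimension-independent bound under either hypothesis that is sublinear in $h$.

In §2 we prove that, for $h\ge3$ and $\kappa$ at least an absolute constant $\kappa_0$,
$$c\,\kappa^{-2-1/p}\,h\,e^{-C\sqrt{\log h}/\kappa}\ \le\ N(h,\kappa)\ \le\ C\,h\,e^{-c\sqrt{\log h}/\kappa}.\tag{1.2}$$
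The upper bound holds for all $\kappa\ge1$. The lower bound uses $m\ge2h$. In §3 we prove that
$$N_V(h,\kappa)\le C\,h^{1-c/\kappa^2}.\tag{1.3}$$

Both upper bounds come from one lemma about the classical secant predictor [1]. If the predictor fails, the path has bent, and a path of bounded speed cannot bend on too many scales. This use of the parallelogram law is familiar from quantitative differentiation; see Jones [4] and Bates et al. [2]. If the predictor succeeds, work is saved, but the iterates may drift along the level sets of $F$. Hypothesis 1.4 prevents this drift from accumulating, and Hypothesis 1.2 does not.

The lower bound uses the resisting rotation argument of [7] and [3] and the regularization of Lasry and Lions [6]. Its main ingredient is a new chain function, whose construction is given in the Appendix. In §4 we summarize the results and state what remains open.

## 2. The normal flow algorithm.

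We begin with the upper bound. Replace $F$ by $z\mapsto\mu F(x_0+\delta z)/\delta$, where $\delta=(4\gamma\mu)^{-1/p}$. We may then assume that
$$\mu=1,\qquad \gamma=\tfrac14,\qquad |F'|\le\kappa,\qquad |F(x_0)|\le H:=4^{1/p}h,\tag{2.1}$$
and it suffices to find $x$ with $|F(x)|\le1$. We say that *$x$ is at $y$* if $|F(x)-y|\le1$.

DEFINITION 2.1. *Let $r\ge1$. An $(r,A,W)$-tracker is a procedure with the following property. Given $x$ at $y$ and a target $y'$ with $|y'-y|\le r$, it uses at most $W-1$ evaluations and returns $x'$ at $y'$ with $|x'-x|\le Ar$.*

One normal flow step for $F(x)=y'$ has length at most $2$ and leaves a residual of at most $2^{1+p}/4\le1$. It is therefore a $(1,3,2)$-tracker.

Suppose we have an $(r,A,W)$-tracker $\mathcal P_0$ with $A\ge1$, and a number $\rho\in(0,1]$ with $A+\rho\le4$. We define procedures $\mathcal P_\ell$ for targets with $|y'-y|\le2^\ell r$. With a run of $\mathcal P_\ell$ that goes from $x$ to $x'$ in $E$ evaluations, we associate
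$$u=\frac{x'-x}{2^\ell r},\qquad e=(A+\rho)^2-|u|^2,\qquad w=\frac{E+1}{2^\ell W}.$$
Thus $e$ measures how much further the chord may be lengthened, and $w$ is the relative cost. Set
$$\varepsilon=2^{-12},\qquad \ell_0=\lceil\log_2(56/(\varepsilon\rho))\rceil .$$

ALGORITHM 2.2 (the procedure $\mathcal P_{\ell+1}$). *Given $x$ at $y$ and a target $y'$:*

1. *Use $\mathcal P_\ell$ to obtain $x_1$ at $(y+y')/2$. Let $u_1,e_1,w_1$ belong to this run.*
2. *If $\ell\ge\ell_0$ and $w_1\ge\frac12$, evaluate $F$ at the secant prediction $\hat x=2x_1-x$, and set $j=\lfloor\varepsilon e_12^\ell\rfloor$. If also $|F(\hat x)-y'|\le jr$, accept the prediction: starting from $\hat x$, follow the segment from $F(\hat x)$ to $y'$ with $j$ calls of $\mathcal P_0$, and return the result.*
3. *If no prediction was accepted, use $\mathcal P_\ell$ to go from $x_1$ to a point at $y'$, and return that point.*

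LEMMA 2.3. *Assume Hypothesis 1.2 and (2.1). There is an integer $L\le C_*\kappa^2/\rho$, with $C_*$ absolute, for which $\mathcal P_L$ is a $(2^Lr,\ A+\rho,\ \frac78\,2^LW)$-tracker.*

*Proof.* Put $\eta=\rho\varepsilon^2/(128\kappa^2)$ and $\beta_\ell=\min\{16,\eta(\ell-\ell_0)_+\}$. We show by induction that every run of $\mathcal P_\ell$ has $e>0$ and $w\le1$, and that with $Z=\rho/e$,
$$Z+w+\beta_\ell\,(w-\tfrac34)\le2.\tag{2.2}$$
For $\ell=0$ this holds because $e\ge\rho$. Note that (2.2) implies $Z\le14$. Consequently $\rho/14\le e\le16$, and $\varepsilon e2^\ell\ge4$ when $\ell\ge\ell_0$. Now consider a run of $\mathcal P_{\ell+1}$.

Suppose first that the prediction is accepted. The $j$ correcting calls move the point by at most $4jr$, so $|u-u_1|\le2\varepsilon e_1$. Since $|u_1|\le4$, we obtain $e\ge(1-17\varepsilon)e_1>0$. Hence
$$Z\le(1+34\varepsilon)Z_1\le Z_1+\tfrac18 .$$
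Since $\frac12\le w_1\le1$, we also have
$$w\le\frac{w_1}2+\frac j{2^{\ell+1}}\le\frac{w_1}2+8\varepsilon\le\min\{w_1-\tfrac18,\ \tfrac34\}.$$
These inequalities give (2.2) at level $\ell+1$.

Suppose next that step 3 is executed, and let $u_2,e_2,w_2,Z_2$ belong to the second run of $\mathcal P_\ell$. Then $w\le(w_1+w_2)/2\le1$. With $\bar e=(e_1+e_2)/2$, the parallelogram law gives
$$e=\bar e+\tfrac14|u_1-u_2|^2>0.$$
By convexity, $Z\le(Z_1+Z_2)/2$. Averaging (2.2) over the two runs completes the induction step if $\ell<\ell_0$, since then $\beta_{\ell+1}=\beta_\ell$. It also does so if $w_1<\frac12$, since then $w\le\frac34$.

In the remaining case the prediction was tested and rejected. As $\beta_{\ell+1}-\beta_\ell\le\eta$, it suffices to prove
$$\tfrac12(Z_1+Z_2)-Z\ge\eta.\tag{2.3}$$
The returned point $x'$ is at $y'$, and $x'-\hat x=2^\ell r(u_2-u_1)$. Therefore
$$\kappa2^\ell r|u_2-u_1|\ge|F(x')-F(\hat x)|\ge(j-1)r\ge\varepsilon e_12^{\ell-1}r .$$
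Thus $e\ge\bar e+\Delta$, where $\Delta=\varepsilon^2e_1^2/(16\kappa^2)\le\bar e$. If $e_2\le3e_1$, the left side of (2.3) is at least
$$\frac\rho{\bar e}-\frac\rho{\bar e+\Delta}\ge\frac{\rho\Delta}{2\bar e^2}\ge\eta .$$
If $e_2>3e_1$, it is at least
$$\frac\rho{2e_1}+\frac\rho{2e_2}-\frac\rho{\bar e}=\frac{\rho(e_2-e_1)^2}{2e_1e_2(e_1+e_2)}\ge\frac\rho{6e_1}\ge\eta .$$
This completes the induction.

Take $L=\ell_0+\lceil16/\eta\rceil$. Then $\beta_L=16$, so (2.2) gives $w\le\frac78$. The inequality $e>0$ gives $|u|<A+\rho$. □

THEOREM 2.4. *For $h\ge3$ and $\kappa\ge1$,*
$$N(h,\kappa)\le C\,h\exp\bigl(-c\sqrt{\log h}/\kappa\bigr).$$

*Proof.* Let $q=\lfloor(\log_2H/(C_*\kappa^2))^{1/2}\rfloor$. Starting with the $(1,3,2)$-tracker, apply Lemma 2.3 $q$ times with $\rho=1/q$; if $q=0$, do nothing. The result is an $(r,4,2(7/8)^qr)$-tracker with
$$r\le2^{C_*\kappa^2q^2}\le H.$$
At most $2H/r$ calls of this tracker follow the segment from $F(x_0)$ to $0$. They use at most $4H(7/8)^q$ evaluations in total. □

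Each application of Lemma 2.3 lengthens the chords, and this is what limits the number of applications. The next theorem shows that the resulting rate is intrinsic to the problem.

THEOREM 2.5. *There is an absolute constant $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$, $h\ge3$, $n\ge1$, and $m\ge2h$. For every deterministic method there is a problem satisfying Hypothesis 1.2, with $h(x_0)=h$ and $\mu M=\kappa$, on which the method needs at least*
$$c\,\kappa^{-2-1/p}\,h\exp\bigl(-C\sqrt{\log h}/\kappa\bigr)\tag{2.4}$$
*evaluations to produce $x$ with $|F(x)|<\frac12|F(x_0)|$.*

*The same bound holds for randomized methods with success probability at least $\frac12$, provided their evaluation points and output lie within $b\mu|F(x_0)|$ of $x_0$. Here $b$ is arbitrary, and $m$ must be sufficiently large in terms of $b,h,\kappa$.*

*Proof.* Let $K$ and $c_0$ be the constants of Proposition A.1 in the Appendix, and set
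$$\kappa_0=\frac{2K}{c_0},\qquad \theta=\frac K\kappa,\qquad k=\Bigl\lceil\frac{\kappa_0\sqrt{\log h}}\kappa\Bigr\rceil,\qquad d=\Bigl\lfloor\frac h{4\cdot2^{1/p}\kappa^{2+1/p}k^210^k}\Bigr\rfloor .$$
At least one evaluation is needed even for affine $F$. We may therefore assume $d\ge1$, and it suffices to show that $d$ evaluations are needed. Since $k+\log d\le3\log h$, Proposition A.1 applies and provides a function $f$ on $\mathbf R^d$.

Let $B=K10^kd$. For a matrix $Q=[q_1,\dots,q_d]$ with orthonormal columns in $\mathbf R^{m+1}$, define
$$F(z,z')=\bigl(3B-f(Q^Tz),\ \theta z'\bigr),\qquad z\in\mathbf R^{m+1},\quad z'\in\mathbf R^{n-1},$$
and take $x_0=0$. Hypothesis 1.2 holds with
$$\mu=1/\theta,\qquad M=K,\qquad \gamma=2K(k^2/\theta)^p .$$
Moreover, $|F(0)|$ lies in $[2B,4B]$ and does not depend on $Q$. The choice of $d$ gives $h(0)\le h$, and we increase $\gamma$ to obtain equality. By Proposition A.1(iii),
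$$|q_d^Tz|<\tfrac13\quad\Longrightarrow\quad|F(z,z')|\ge2B\ge\tfrac12|F(0)|.\tag{2.5}$$

Consider a deterministic method making $d-1$ evaluations. Let $z^1,\dots,z^{d-1}$ be the $z$-components of its evaluation points, and let $z^d$ be that of its output. When $z^j$ is proposed, choose $q_j$ orthogonal to $z^1,\dots,z^j$ and to $q_1,\dots,q_{j-1}$. This is possible because $m+1\ge2d$. Whatever the later choices, the components of $Q^Tz^j$ with index at least $j$ vanish. By Proposition A.1(ii), the $j$th answer is then determined by $q_1,\dots,q_j$. All answers are thus consistent with the final $Q$, and (2.5) applies to the output.

For a randomized method, choose $Q$ uniformly at random. Consider the modified run in which the $j$th answer is computed with $q_{j+1},\dots,q_d$ replaced by zero. In this run we project proposed points onto the permitted ball if necessary. Then $z^j$ depends only on $q_1,\dots,q_{j-1}$ and the random choices of the method. For $i\ge j$,
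$$\mathbf E\,(q_i^Tz^j)^2\le\frac{(4b\mu B)^2}{m+1-d}.$$
If $m$ is large enough, then with probability greater than $\frac12$ we have $|q_i^Tz^j|<\frac13$ for all $1\le j\le i\le d$. On this event the modified and true runs coincide by Proposition A.1(ii), and (2.5) applies to the output. Hence some fixed $Q$ makes the method fail with probability greater than $\frac12$. □

COROLLARY 2.6. *For all sufficiently large $h$ and all $\kappa$ with $\kappa_0\le\kappa\le\sqrt{\log h}/\log\log h$,*
$$c\,\frac{\sqrt{\log h}}\kappa\ \le\ \log\frac h{N(h,\kappa)}\ \le\ C\,\frac{\sqrt{\log h}}\kappa .$$
*For sufficiently large $h$ and $\kappa\ge\sqrt{\log h}$, one has $N(h,\kappa)\ge c\,h/(\log h)^{1+1/(2p)}$.*

*Proof.* In the first range, $\log\kappa\le\log\log h\le\sqrt{\log h}/\kappa$. The prefactors in Theorems 2.4 and 2.5 are therefore absorbed in the exponents. For the second assertion, apply Theorem 2.5 with $\kappa=\sqrt{\log h}$ and use the monotonicity of $N$ in $\kappa$. □

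## 3. The augmented Jacobian algorithm.

Under Hypothesis 1.4, the solution in $x_0+\ker V$ of $F(x)=y$ is unique. The chords therefore cannot keep lengthening, and Lemma 2.3 can be applied many more times.

THEOREM 3.1. *For $h\ge3$ and $\kappa\ge1$,*
$$N_V(h,\kappa)\le C\,h^{1-c/\kappa^2}.$$
*In particular, this many evaluations suffice for every square system satisfying Hypothesis 1.2.*

*Proof.* Restrict $F$ to $x_0+\ker V$, using orthonormal coordinates. The restriction is a square system which satisfies Hypothesis 1.2 with the same constants. Its normal flow steps are the augmented Jacobian steps for $F$.

Normalize it as in (2.1). By Hadamard's theorem [9, §5.3], a $C^1$ map of $\mathbf R^n$ to itself whose Jacobian has a uniformly bounded inverse is a diffeomorphism. In the present case the inverse map has Lipschitz constant $1$. Hence any tracker with first parameter $r$ satisfies
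$$|x'-x|\le|F(x')-F(x)|\le r+2\le3r.$$
Every $(r,4,W)$-tracker is therefore an $(r,3,W)$-tracker.

We can now apply Lemma 2.3 repeatedly with $A=3$ and $\rho=1$. After $q=\lfloor\log_2H/(C_*\kappa^2)\rfloor$ applications, we have an $(r,3,2(7/8)^qr)$-tracker with $r\le H$. As in Theorem 2.4, a total of $4H(7/8)^q$ evaluations suffices. □

COROLLARY 3.2. *Fix $\kappa\ge\kappa_0$ and any $\kappa'\ge1$. For all sufficiently large $h$,*
$$N(h,\kappa)\ \ge\ h^{c/\kappa'^2}\,N_V(h,\kappa').$$

*Proof.* Combine Theorems 2.5 and 3.1, noting that $\sqrt{\log h}=o(\log h)$. □

## 4. Some conclusions.

The results concern asymptotic evaluation counts. The constants in Lemma 2.3 are very large, and we make no claim about the practical efficiency of Algorithm 2.2. Within this scope, we can say the following.

1. At fixed condition number, continuation with steps of Kantorovich size is not optimal under either hypothesis. Secant predictions on many scales save an unbounded factor.
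2. Under Hypothesis 1.2, Corollary 2.6 determines the logarithm of the best possible saving up to a constant factor. Once $\kappa\ge\sqrt{\log h}$, the saving is at most a power of $\log h$.
3. Hypotheses 1.2 and 1.4 lead to the same local rates, but to global complexities that differ by a power of $h$.
4. Theorem 2.5 needs many more unknowns than equations. We have not determined the complexity under Hypothesis 1.2 for fixed $m\ge1$, and we have no lower bound matching Theorem 3.1.

## Appendix.

We construct the function used in Theorem 2.5. All constants in this appendix are absolute. For $0\le J<d$, let
$$S_J=\{\xi\in\mathbf R^d:\ |\xi_j|<\tfrac13\text{ for all }j>J\}.$$

PROPOSITION A.1. *There are constants $K\ge1$ and $c_0\in(0,1]$ with the following property. Let $d,k\ge1$ be integers, and let*
$$0<\theta\le c_0\min\bigl\{1,\ k/\sqrt{k+\log d}\bigr\}.$$
*Then there is $f\in C^1(\mathbf R^d)$ such that:*

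*(i) $\theta\le|\nabla f|\le K$ everywhere, and $\nabla f$ has Lipschitz constant at most $Kk^2/\theta$;*

*(ii) on $S_J$, $f$ does not depend on the variables $\xi_j$ with $j>J+1$;*

*(iii) $f\le K10^kd$ on $S_{d-1}$, and $f(0)\ge-K$.*

The plan is as follows. Let $\tau_j$ measure the part of $\xi$ from coordinate $j$ onward. A softened form of $\min_j(aj+\tau_j)$ has property (ii). Its gradient can be as small as $(\log d)^{-1/2}$, which happens when the minimum is nearly attained on many scales of $\tau$.

We take $k$ such functions with geometrically increasing rates $a$. They occupy essentially disjoint ranges of scales, so the gradient of their sum cannot be too small. It can be too large. We therefore add the terms in order of decreasing rate, and fade them out once enough gradient has been collected.

**The terms.** For $1\le j\le d$, define vectors in $\mathbf R^d$ whose first $j-1$ components are zero:
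$$\begin{aligned}z_j&=\bigl(0,\dots,0,(\xi_j-1)_+,(\xi_{j+1}-1)_+,\dots,(\xi_d-1)_+\bigr),\\ v_j&=\bigl(0,\dots,0,(\xi_j+1)_+,(\xi_{j+1}-1)_+,\dots,(\xi_d-1)_+\bigr).\end{aligned}$$
Set $\tau_j=2+|v_j|$. Since $|z_j|\le|v_j|\le|z_j|+2$,
$$\tau_{j'}\le\tau_j+2\le2\tau_j\qquad\text{for }j'\ge j.\tag{A.1}$$
Outside a null set, $\tau_j$ is differentiable. Its gradient $g_j\ge0$ equals $v_j/|v_j|$ if $v_j\ne0$, and equals $0$ otherwise.

For $\nu\in\mathbf R^d$, write $g[\nu]=\sum_j\nu_jg_j$. If $Y$ is a $C^1$ function of $(\tau_1,\dots,\tau_d)$, let $\partial Y$ be the vector of its partial derivatives. Its gradient in $\xi$ is then $\nabla Y=g[\partial Y]$ almost everywhere.

Let $I_j=[j-1,j)$ for $j<d$, let $I_d=[d-1,\infty)$, and put $\tau(t)=\tau_j$ on $I_j$. For $1\le i\le k$, set $a_i=10^{i+1}$ and
$$P_i(T)=\frac{a_i}2\int_0^\infty\Bigl(\frac{T-a_it}{\tau(t)}-1\Bigr)_+^2dt,\qquad U_i=\max_{T\in\mathbf R}\,\bigl(T-P_i(T)\bigr).$$
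The maximizer $T_i>0$ is the unique solution of $P_i'(T)=1$, and $0\le U_i\le T_i$. With $y_i(t)=T_i-a_it$, this equation reads
$$\sum_j\lambda_{ij}=1,\qquad\text{where}\quad\lambda_{ij}=\frac{a_i}{\tau_j^2}\int_{I_j}\bigl(y_i(t)-\tau_j\bigr)_+dt.\tag{A.2}$$
The sum in (A.2) is $C^1$ in $T_i$ and the $\tau_j$, and its derivative in $T_i$ is positive. Hence $T_i$, $U_i$, and $\lambda_i=(\lambda_{ij})_j$ are $C^1$ functions of the $\tau_j$. Define
$$E_i=\{t\ge0:y_i(t)>\tau(t)\},\qquad J_i=\{j:\lambda_{ij}>0\},\qquad \alpha_i=\min_{j\in J_i}\tau_j,\qquad \omega_i=\max_{j\in J_i}\tau_j .$$
Note that $j\in J_i$ exactly when $I_j$ meets $E_i$.

To measure how the weights are spread over scales, we use the kernel
$$R(\tau,\tau')=\frac{2\tau\tau'}{\tau^2+\tau'^2}=\operatorname{sech}\log\frac\tau{\tau'} .$$
It lies between $\min\{\tau/\tau',\tau'/\tau\}$ and twice this number, and $|\partial R/\partial\tau|\le R/\tau$. It is positive semidefinite, because sech has a positive Fourier transform. Put
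$$\|\nu\|^2=\sum_{j,j'}|\nu_j||\nu_{j'}|R(\tau_j,\tau_{j'}),\qquad s_i=\|\lambda_i\|^2\le1 .$$
The Cauchy–Schwarz inequality for $R$ gives, for every $\tau>0$,
$$\sum_j|\nu_j|R(\tau_j,\tau)\le\|\nu\|\le|\nu|_1.\tag{A.3}$$

Finally, define
$$\Psi_i=\sum_{l=i}^kU_l+\frac{T_i}9\quad(1\le i\le k),\qquad D_i=\Psi_{i-1}-\Psi_i\quad(2\le i\le k).$$
The term $T_i/9$ stands in for the omitted terms of lower rate.

LEMMA A.2. *The following hold at every $\xi$.*

*(a) $y_i(t)\le5\tau(t)$ for all $t\ge0$.*

*(b) $\omega_i\le10\alpha_l$ whenever $i<l$.*

*(c) $|D_i|\le20\alpha_i$.*

*(d) The vectors $\partial U_i$, $\partial T_i$, $\partial\lambda_{ij}$, and $\partial s_i$ are supported in $J_i$, and*
$$\lambda_i\le\partial U_i\le5\lambda_i,\qquad\partial T_i\ge0,\qquad|\partial T_i|_1\le9,$$
$$\sum_j|\partial\lambda_{ij}|_1\le\frac{450}{\alpha_i},\qquad|\partial s_i|_1\le\frac{C\sqrt{s_i}}{\alpha_i}.$$

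*Proof.* (a) Put $\tau=\tau(t)$. By (A.1) and (A.2),
$$1\ge a_i\int_t^\infty\frac{(y_i(t')-2\tau)_+}{4\tau^2}\,dt'=\frac{(y_i(t)-2\tau)_+^2}{8\tau^2}.$$
Hence $y_i(t)\le(2+\sqrt8)\tau\le5\tau$.

(b) Let $t\in E_i$ and $t'\in E_l$. If $t\ge t'$, then $\tau(t)\le2\tau(t')$. If $t<t'$, then (a) gives
$$\tau(t)-5\tau(t')\le y_i(t)-y_i(t')=a_i(t'-t)\le\frac{a_l(t'-t)}{10}\le\frac{y_l(t)}{10}\le\frac{\tau(t)}2 .$$
In both cases $\tau(t)\le10\tau(t')$.

(c) We have
$$D_i=\tfrac19(10T_{i-1}-T_i)-P_{i-1}(T_{i-1}).$$
For every $t$, $10T_{i-1}-T_i=10y_{i-1}(t)-y_i(t)$. Taking $t\in E_{i-1}$ shows that this number is positive. Taking $t\in E_i$ with $\tau(t)=\alpha_i$ shows that it is at most $50\alpha_i$. Also, (A.2), (a), and (b) give
$$0\le P_{i-1}(T_{i-1})\le2\omega_{i-1}\le20\alpha_i .$$

(d) Since $T_i$ is a stationary point, the $j$th component of $\partial U_i$ is $-\partial P_i/\partial\tau_j$. This is the integral defining $\lambda_{ij}$ with an extra factor $y_i(t)/\tau_j$. On $E_i$ that factor lies in $[1,5]$.

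Regard $\lambda_{ij}$ for the moment as a function of independent variables $T_i$ and $\tau_j$. Its derivative in $T_i$ is
$$b_j=a_i\tau_j^{-2}\operatorname{meas}(E_i\cap I_j).$$
Its derivative in $\tau_j$ is $-b_j'$, where
$$b_j'=\frac{a_i}{\tau_j^2}\int_{E_i\cap I_j}\Bigl(\frac{2y_i(t)}{\tau_j}-1\Bigr)dt\in[b_j,9b_j].$$
On $E_i$ we have $y_i>\alpha_i$ and $\tau\ge y_i/5$. Therefore
$$\sum_jb_j\le\int_{\alpha_i}^\infty25y^{-2}\,dy=\frac{25}{\alpha_i}.$$
Differentiating (A.2) gives $(\partial T_i)_j=b_j'/\sum_{j'}b_{j'}$. This proves the assertions about $T_i$, and it gives
$$\sum_j|\partial\lambda_{ij}|_1\le18\sum_jb_j\le450/\alpha_i .$$
Differentiating $s_i$ and using (A.3), we obtain
$$|\partial s_i|_1\le2\sqrt{s_i}\,\frac{450}{\alpha_i}+\frac{2s_i}{\alpha_i}.$$
The assertions about supports follow from these formulas. □

Call the index $i$ *long* if $s_i<1/20$, and *short* otherwise. Since $s_i\ge\alpha_i/\omega_i$, a long index has $\alpha_i\le\omega_i/20$. For $i<l$, let $q(i,l)$ be the number of long indices strictly between $i$ and $l$. Repeated use of Lemma A.2(b) gives
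$$\omega_i\le10\cdot2^{-q(i,l)}\alpha_l.\tag{A.4}$$

LEMMA A.3. *(a) If $\nu^i$ is supported in $J_i$ for each long $i$, then*
$$\Bigl|\sum_{i\ \mathrm{long}}g[\nu^i]\Bigr|^2\le C\sum_{i\ \mathrm{long}}\|\nu^i\|^2 .$$

*(b) If every $\xi_j>-1$, then $|g[\lambda_i]|^2\ge c\,s_i$.*

*(c) $\sum_is_i\ge c\,k^2/(k+\log d)$.*

*Proof.* (a) We claim that $0\le g_j^Tg_{j'}\le2R(\tau_j,\tau_{j'})$. It suffices to consider $j<j'$ with $v_j\ne0$. If $\tau_{j'}\le\tau_j$, then
$$g_j^Tg_{j'}\le\frac{|z_{j'}|}{|v_j|}\le\frac{|v_{j'}|}{|v_j|}\le\frac{\tau_{j'}}{\tau_j}\le R(\tau_j,\tau_{j'}).$$
Otherwise $R(\tau_j,\tau_{j'})\ge\frac45$ by (A.1). This proves the claim.

It follows that $|g[\nu^i]|^2\le2\|\nu^i\|^2$. For $i<l$, (A.3) and (A.4) give
$$|g[\nu^i]^Tg[\nu^l]|\le4\,\frac{\omega_i}{\alpha_l}\Bigl(\sum_j|\nu^i_j|\frac{\tau_j}{\omega_i}\Bigr)\Bigl(\sum_j|\nu^l_j|\frac{\alpha_l}{\tau_j}\Bigr)\le40\cdot2^{-q(i,l)}\|\nu^i\|\|\nu^l\|.$$
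Summing the geometric series over the long indices proves (a).

(b) Divide $J_i$ into classes according to $2^\ell\le\tau_j<2^{\ell+1}$. Let $w_\ell$ be the total $\lambda_i$-weight of class $\ell$. The bounds on $R$ give
$$\tfrac45\sum_\ell w_\ell^2\le s_i\le C\sum_\ell w_\ell^2.\tag{A.5}$$
If $j<j'$ lie in the same class with $2^\ell\ge8$, then $|z_{j'}|\ge\tau_{j'}-4\ge\tau_{j'}/2$. Hence
$$g_j^Tg_{j'}\ge\frac{|z_{j'}|^2}{\tau_j\tau_{j'}}\ge\frac18 .$$
At points of $E_i$ with $\tau(t)<8$, we have $2<y_i(t)<40$. Since $a_i\ge100$, at most two indices $j$ occur in the corresponding classes.

Under the assumption of (b), all $g_j$ are nonnegative unit vectors. Thus each class contributes at least $w_\ell^2/8$ to $|g[\lambda_i]|^2$, and the products between classes are nonnegative. Now use (A.5).

(c) Let $r_i\le2+\log_2(\omega_i/\alpha_i)$ be the number of nonempty classes. By (A.5), $s_i\ge4/(5r_i)$. We have
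$$\omega_k\le T_k\le5\tau_d+a_k(d-1),\qquad\alpha_1\ge\tau_d/2\ge1 .$$
Lemma A.2(b) therefore gives
$$\sum_ir_i\le Ck+\log_2(\omega_k/\alpha_1)\le C(k+\log d).$$
The result follows from $\sum_i1/r_i\ge k^2/\sum_ir_i$. □

**The truncated sum.** Define the $C^1$ functions
$$\varphi(s)=\begin{cases}s-10s^2,&0\le s\le1/20,\\ 1/40,&s\ge1/20,\end{cases}\qquad\qquad\chi(t)=\operatorname{sech}\bigl((t-1)_+\bigr).$$
On $[0,1]$ we have $s/40\le\varphi(s)\le s$ and $0\le\varphi'\le1$. Also $\varphi'(s_i)=0$ for every short $i$. The function $\chi$ is nonincreasing and satisfies $|\chi'|\le\chi$.

For a parameter $\Lambda\ge1$, put
$$\sigma_i=\sum_{l=i}^k\varphi(s_l),\qquad\chi_i=\chi(\sigma_i/\Lambda),\qquad\Psi=\Psi_k+\sum_{i=2}^k\chi_iD_i .$$
Here $\sigma_{k+1}=0$, so that $\chi_1\le\dots\le\chi_{k+1}=1$. Equivalently,
$$\Psi=\sum_{i=1}^k\pi_i\Psi_i,\qquad\pi_1=\chi_2,\qquad\pi_i=\chi_{i+1}-\chi_i\quad(i\ge2).$$
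The $\pi_i$ are nonnegative and sum to one. Differentiating, we find that almost everywhere
$$\nabla\Psi=G+X,\qquad G=\sum_i\chi_{i+1}\nabla U_i+\frac19\sum_i\pi_i\nabla T_i,\qquad X=\sum_{i\ge2}D_i\nabla\chi_i .$$
By Lemma A.2(d),
$$G\ \ge\ G_0:=\sum_i\chi_{i+1}\,g[\lambda_i]\ \ge\ 0.\tag{A.6}$$

LEMMA A.4. *For a suitable absolute choice of $\Lambda$, there is an absolute constant $C_1$ such that $|G|\le C$ and $|X|\le C_1$ almost everywhere. On the region $\Omega=\{\xi:\min_j\xi_j>-\frac34\}$, the map $G_0$ has Lipschitz constant at most $Ck^2$, and*
$$|G_0|\ge c\min\Bigl\{1,\frac k{\sqrt{k+\log d}}\Bigr\},\qquad|X|\le\tfrac14|G_0| .$$

*Proof.* Until $\Lambda$ is chosen, all constants are independent of it. Since $\sigma_i-\sigma_{i+1}\le1$, comparison with an integral gives
$$\sum_i\chi_{i+1}s_i\le40\sum_i\chi_{i+1}(\sigma_i-\sigma_{i+1})\le40\int_0^\infty\chi\Bigl(\frac{t-1}\Lambda\Bigr)dt\le C\Lambda.\tag{A.7}$$
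In particular,
$$\sum_{i\ \mathrm{short}}\chi_{i+1}\le C\Lambda.\tag{A.8}$$
To estimate $G$, use the triangle inequality for the short indices and Lemma A.3(a) for the long ones. The terms containing $\nabla T_i$ contribute at most $1$. Thus
$$|G|\le C\Lambda+C\Bigl(\sum_i\chi_{i+1}^2s_i\Bigr)^{1/2}+1\le C\Lambda .$$

Next we bound $X$ independently of $\Lambda$. Since $\varphi'(s_l)=0$ for short $l$,
$$X=\sum_{l\ \mathrm{long}}g[\nu^l],\qquad\nu^l=\frac{\varphi'(s_l)}\Lambda\Bigl(\sum_{i=2}^lD_i\,\chi'(\sigma_i/\Lambda)\Bigr)\partial s_l .$$
Lemma A.2(c),(d) and (A.4) yield
$$|\nu^l|_1\le\frac{C\sqrt{s_l}}\Lambda\sum_{i\le l}\chi_i\frac{\alpha_i}{\alpha_l}\le\frac{C\sqrt{s_l}}\Lambda\,(\chi_l+Y_l),\qquad Y_l=\sum_{\substack{i<l\\ i\ \mathrm{short}}}2^{-q(i,l)}\chi_i .$$
In the second inequality, the long indices $i<l$ were summed as a geometric series, using $\chi_i\le\chi_l$. Reversing the order of summation and applying (A.8), we have
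$$\sum_{l\ \mathrm{long}}Y_l\le2\sum_{i\ \mathrm{short}}\chi_i\le C\Lambda .$$
Lemma A.3(a), (A.3), and (A.7) now give
$$|X|^2\le\frac C{\Lambda^2}\Bigl[\sum_l\chi_l^2s_l+\Bigl(\sum_{l\ \mathrm{long}}Y_l\Bigr)^2\Bigr]\le C_1^2,$$
with $C_1$ independent of $\Lambda$.

On $\Omega$, nonnegativity and Lemma A.3(b) give
$$|G_0|^2\ge c\sum_i\chi_{i+1}^2s_i\ge c\sum_{i:\ \sigma_{i+1}\le\Lambda}\varphi(s_i)\ge c\min\{\Lambda,\sigma_1\}.\tag{A.9}$$
Fix $\Lambda\ge1$ so large that $c\Lambda\ge16C_1^2$, with $c$ as in (A.9). If $\sigma_1\le\Lambda$, then $X=0$. If $\sigma_1>\Lambda$, then $|G_0|\ge4C_1$. In both cases $|X|\le|G_0|/4$. The lower bound on $|G_0|$ follows from (A.9) and Lemma A.3(c).

On $\Omega$ we have $|v_j|>\frac14$, so each $g_j$ has Lipschitz constant at most $8$. Lemma A.2(d) gives $\sum_j|\nabla\lambda_{ij}|\le C$ and $|\nabla\chi_i|\le Ck$. Since $\Omega$ is convex, (A.6) shows that $G_0$ has Lipschitz constant at most $Ck^2$. □

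*Proof of Proposition A.1.* To deal with negative coordinates, let $\zeta(\xi)$ be the vector with components $(-\xi_j-\frac12)_+$, and set
$$\Phi=\Psi-(2C_1+2)|\zeta| .$$
The added term has a nonnegative gradient almost everywhere. By Lemma A.4, $\Phi$ has an absolute Lipschitz constant $K_1$.

Choose $c_0$ so small that $|G_0|\ge2\theta$ on $\Omega$. Let $r=c_2\theta/k^2$. Here the absolute constant $c_2\le1/128$ is chosen so that $G_0$ changes by at most $2\theta/5$ between points of $\Omega$ at distance at most $2r$.

We claim that for every $\xi$ there is a unit vector $u$ such that
$$u^T\nabla\Phi(\xi')\ge\theta\qquad\text{for almost all }\xi'\text{ with }|\xi'-\xi|\le2r.\tag{A.10}$$
If $\min_j\xi_j\ge-\frac58$, this ball lies in $\Omega$, and we take $u=G_0(\xi)/|G_0(\xi)|\ge0$. By (A.6) and Lemma A.4,
$$u^T\nabla\Phi(\xi')\ge u^TG_0(\xi')-\tfrac14|G_0(\xi')|\ge\bigl(\tfrac45-\tfrac3{10}\bigr)|G_0(\xi)|\ge\theta .$$
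Otherwise $|\zeta(\xi)|>\frac18$, and we take $u=\zeta(\xi)/|\zeta(\xi)|\ge0$. Throughout the ball, $\zeta/|\zeta|$ differs from $u$ by at most $32r\le\frac14$. Hence
$$u^T\nabla\Phi\ge\tfrac34(2C_1+2)-C_1\ge1\ge\theta .$$
This proves (A.10).

Now suppose that $|\xi_j|<\frac12$ for all $j>J$, where $0\le J<d$. Then $\tau_{J+1}<4$, and Lemma A.2(a) at $t=J$ gives
$$T_i\le a_iJ+20.\tag{A.11}$$
Since $a_i\ge100$, it follows that $E_i\subset[0,J+1)$ for every $i$. By Lemma A.2(d), $\partial\Psi$ is supported in $\{1,\dots,J+1\}$. On the convex set under consideration, $\tau_1,\dots,\tau_{J+1}$ and $\zeta$ do not depend on the $\xi_j$ with $j>J+1$. The same is therefore true of $\Phi$. Moreover, (A.11) shows that on this set
$$\Phi\le\Psi\le\tfrac{10}9\sum_iT_i\le C10^kd .$$
We also have $\Phi(0)=\Psi(0)\ge0$.

It remains to smooth $\Phi$. We use the following theorem of Lasry and Lions [6]. For a bounded, uniformly continuous function $\Phi$ on a Hilbert space and $\delta>0$, the function
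$$f(\xi)=\sup_v\inf_{v'}\Bigl[\Phi(\xi+v+v')+\frac{|v'|^2}{2\delta}-\frac{|v|^2}\delta\Bigr]\tag{A.12}$$
is $C^1$, and its gradient has Lipschitz constant at most $2/\delta$.

Take $\delta=r/(3K_1)$. Because our $\Phi$ has Lipschitz constant $K_1$, the extrema in (A.12) can be restricted to $|v|\le r/3$ and $|v'|\le2r/3$. The operation is thus local, and truncating the values of $\Phi$ shows that boundedness is not needed.

The restricted formula shows that $f$ has Lipschitz constant $K_1$ and that $|f-\Phi|\le K_1r$. Since $\frac13+r<\frac12$, the properties of $\Phi$ just proved give (ii) and (iii).

Finally, (A.10) and continuity imply that
$$\Phi(\xi'+tu)\ge\Phi(\xi')+\theta t\qquad\text{for }|\xi'-\xi|\le r,\quad0<t<r.$$
Inserting this in the restricted form of (A.12) gives $f(\xi+tu)\ge f(\xi)+\theta t$. Hence $|\nabla f(\xi)|\ge\theta$. The gradient of $f$ has Lipschitz constant at most $6K_1k^2/(c_2\theta)$, so (i) holds for a sufficiently large absolute $K$. □
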